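# On the Number of Measurements Needed to Learn a Group-Invariant Signal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many generic linear measurements are needed to learn a $k$-dimensional signal model from incomplete data alone, when the model is invariant under a compact group. Let $\kappa$ be the largest ratio of multiplicity to dimension among the irreducible components of the action. Tachella, Chen and Davies proved that $m>2k+\kappa+1$ measurements suffice for cyclic groups, and conjectured the same bound for all compact groups. We show that the correct condition is
$$m>2k+\sqrt{\kappa m}.$$
For $k\ge2$ and $\kappa\ge1$, this condition suffices for every compact group and every signal set, smooth or not. For each integer $\kappa$ and infinitely many $k$, it cannot be improved by a single measurement. In particular, the conjecture is false. We also trace the excess over $2k$ to the real one-dimensional characters of the group, which gives exact thresholds for specific actions. For shift-invariant models of $c$-channel images on a grid with even sides, the threshold is $2k+2c+1$. The proofs combine a generic embedding argument with a regularized Brascamp–Lieb inequality.

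## 1 Introduction

In medical and scientific imaging, clean training signals are often unavailable. The learner sees only measurements $y=Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$. Such data carry no information about the kernel of $A$, an obstruction already present in blind compressed sensing [1]. One remedy is to use many operators, as in AmbientGAN [2]. Equivariant imaging [3] uses one operator and a symmetry. If the signal model is invariant under transformations $T_g$, then data collected through $A$ are also data collected through every $AT_g$.

The number of measurements that makes this problem well posed is only partly understood. If the signal set is known and has dimension $k$, the embedding theorem of Sauer, Yorke and Casdagli [4] shows that almost every $A$ with $m>2k$ is injective on it. Learning the set is harder, because the observations through the different $AT_g$ are unpaired and these operators cannot be perturbed independently.

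Let a compact group $G$ act linearly on $\mathbb R^n$, and let $X\subset\mathbb R^n$. The points consistent with all the measurement sets $AT_gX$ form the *inferred set*
$$\widehat X_A=\{v\in\mathbb R^n: AT_gv\in AT_gX\text{ for all }g\in G\}.$$
We say that $A$ *identifies* $X$ if $\widehat X_A=X$. When $X$ is invariant, $\widehat X_A$ is the largest invariant set with image $AX$.

Tachella, Chen and Davies [5, Theorem 9] proved that, for cyclic $G$, almost every $A$ identifies $X$ when
$$m>2k+\kappa+1,\qquad \kappa=\max_j c_j/s_j. \tag{1}$$
Here $c_j$ and $s_j$ are the multiplicities and dimensions of the complex irreducible components of the action; see also the monograph [6]. To our knowledge, the only earlier guarantee for other groups comes from restricting to a cyclic subgroup. This can be expensive. For shifts of a $p\times p$ image, it replaces $\kappa=1$ by $\kappa=p$. Conjecture 10 of [5] asserts a positive answer to the following question.

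> **(Q1)** *Is (1) sufficient for every compact group?*

We show that it is not. It already fails for colour images under two-dimensional shifts. This leads to a second question.

> **(Q2)** *What is the best condition on $m$, $k$ and $\kappa$ that is sufficient for every compact group?*

Theorems 3.1 and 3.3 give the answer $m>2k+\sqrt{\kappa m}$. In the worst case, learning a model therefore takes on the order of $\kappa+\sqrt{\kappa k}$ more measurements than inverting $A$ on a known model. The groups that attain this bound are special, so we also ask for a finer statement.

> **(Q3)** *Which feature of a given action governs the excess over $2k$?*

Theorem 3.2 shows that, once $k$ is large compared with $\kappa$, the excess is controlled by the homomorphisms $G\to\{\pm1\}$ that occur in the action.

Our approach is a dimension count. A spurious point of $\widehat X_A$ forces some $r$-dimensional subspace into $\ker A$, which imposes $rm$ conditions on $A$. We show that the subspaces arising in this way form a family of dimension less than $rm$. A Brascamp–Lieb inequality reduces this to a rank inequality averaged over the group, and Schur orthogonality proves the rank inequality.

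Section 2 collects background material and Section 3 states the main results. Section 4 applies them to translation groups and generative models. The proofs are in Section 5. Section 6 evaluates the thresholds in examples, and Section 7 concludes.

## 2 Preliminaries

| Symbol | Meaning |
|---|---|
| $n,\ m,\ k$ | ambient dimension, number of measurements, model dimension |
| $\mathbb E,\ \mathbb P$ | expectation and probability under Haar measure on $G$ |
| $\kappa$ | largest ratio of multiplicity to dimension |
| $\gamma$ | the sign-character quantity in (3) |
| $m_T(k)$ | identification threshold of the action $T$ |
| $\mathrm{Gr}(r,n)$ | $r$-dimensional subspaces of $\mathbb R^n$ |

### 2.1 Signal Sets

A set has *dimension at most $k$* if it is a countable union of bounded sets of upper box-counting dimension at most $k$. This includes both the bounded sets and the cones considered in [5]. We assume no other regularity.

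We write $m_T(k)$ for the least $m$ such that each set of dimension at most $k$ is identified by Lebesgue-almost every $A\in\mathbb R^{m\times n}$. The exceptional null set may depend on the signal set. Adding rows to $A$ shrinks $\widehat X_A$, so every larger $m$ also works. Our upper bounds do not require $X$ to be invariant, and our lower bounds use invariant sets.

### 2.2 Group Representations

After a linear change of coordinates, the action is a continuous homomorphism $T:G\to O(n)$. Schur orthogonality and Bessel's inequality give
$$\big\|\mathbb E[f(g)T_g]\big\|_F^2=\sum_j c_j\big\|\mathbb E[f(g)T^{(j)}_g]\big\|_F^2\le\kappa\,\mathbb E f^2 \tag{2}$$
for real $f\in L^2(G)$, where the $T^{(j)}$ are the distinct irreducible components. All our upper bounds remain valid if $\kappa$ is replaced by a larger number.

A *sign character* is a continuous homomorphism $\chi:G\to\{\pm1\}$, including the trivial one. Let $c_\chi$ be its multiplicity in $T$, and set
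$$\gamma=\max_{b_\chi\in\{\pm1\}}\ \mathbb E\Big|\sum_\chi b_\chi c_\chi\,\chi(g)\Big|. \tag{3}$$
If $G$ has $2^d$ sign characters, orthogonality gives $\gamma\le(\sum_\chi c_\chi^2)^{1/2}\le\kappa2^{d/2}$. If $d\le1$, then $\gamma=\max_\chi c_\chi\le\kappa$.

### 2.3 A Brascamp–Lieb Inequality

We use Maldague's regularized form of the inequalities of Bennett, Carbery, Christ and Tao [7].

**Theorem 2.1** (Maldague [8, Theorem 1]). *Let $\pi_i:\mathbb R^a\to\mathbb R^{n_i}$ be surjective linear maps and let $p_i\in(0,1]$, for $1\le i\le J$. Suppose that*
$$\dim\Gamma\le D+\sum_i p_i\dim\pi_i\Gamma\quad\text{for every subspace }\Gamma\subset\mathbb R^a. \tag{4}$$
*Then there is a constant $C$ such that, for all $R\ge1$ and all $f_i\ge0$ that are constant on unit lattice cubes,*
$$\int_{[-R,R]^a}\prod_i (f_i\circ\pi_i)^{p_i}\le CR^D\prod_i\Big(\int f_i\Big)^{p_i}.$$

## 3 Main Results

**Group-Independent Recovery.** Our first result uses only the parameters that appear in the conjecture.

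**Theorem 3.1.** *Let $G$ be any compact group and let $X$ have dimension at most $k$. If $m>2k+\sqrt{\kappa m}+1$, then almost every $A\in\mathbb R^{m\times n}$ identifies $X$. If $k\ge2$ and $\kappa\ge1$, it is enough that*
$$m>2k+\sqrt{\kappa m}. \tag{5}$$

Condition (5) is equivalent to $m>2k+\Delta$, where
$$\Delta=\Delta(k,\kappa)=\frac\kappa2+\sqrt{2\kappa k+\frac{\kappa^2}4}.$$

**Group-Dependent Recovery.** When there are few sign characters, the excess over $2k$ does not grow with $k$.

**Theorem 3.2.** *Let $G$ be any compact group and let $X$ have dimension at most $k$. Almost every $A\in\mathbb R^{m\times n}$ identifies $X$ provided that $m>2k+\max\{\gamma,1\}$ and*
$$m>\tfrac32k+\sqrt{\kappa m}+1. \tag{6}$$

Because its coefficient of $k$ is $3/2$, condition (6) follows from the first condition when $k$ is large compared with $\kappa$.

**Failure of Recovery.** The next result supplies the matching examples. It complements the worst-case example in [5, Example 4.4].

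**Theorem 3.3.** *Suppose that $T(G)$ is finite. Let $W\subsetneq\mathbb R^n$ be an orthogonal sum of $N$ invariant lines, with sign characters $\chi_1,\dots,\chi_N$, and $q$ invariant planes on which $G$ acts by rotations. Choose $b_1,\dots,b_N\in\{\pm1\}$ and put*
$$\gamma_0=\min_g\Big|\sum_i b_i\chi_i(g)\Big|,\qquad k=\frac{N-\gamma_0}2+q.$$
*There is an invariant finite union $X$ of affine subspaces of dimension at most $k$ with the following property. For each $m\le2k+\gamma_0$ and almost every $A\in\mathbb R^{m\times n}$, some orbit $O$ disjoint from $X$ satisfies $A(X\cup O)=AX$. Hence $m_T(k)\ge2k+\gamma_0+1$.*

The competing model $X\cup O$ is invariant and has the same dimension as $X$. Intersecting $X$ with a large ball gives a compact example, which fails for a set of operators of positive measure.

**Sharp Thresholds.** Taking the signs $b_i$ from a bent function [9] makes the upper and lower bounds meet.

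**Corollary 3.4.** *Let $k\ge2$ and $\kappa\ge1$ be integers. Let $M(k,\kappa)$ be the maximum of $m_T(k)$ over all compact group actions with ratio at most $\kappa$. Then*
$$2k+\tfrac12\Delta+1<M(k,\kappa)\le2k+\Delta+1.$$
*The upper bound is an equality whenever $k=\kappa(4^j-2^j)/2$ for an integer $j$.*

Since $\Delta>\sqrt{2\kappa k}$, no bound of the form $2k+C(\kappa)$ holds for all compact groups. For a fixed group we can also identify the coefficient of $\kappa$.

**Corollary 3.5.** *Let $G$ have $2^d$ sign characters. Let $k\ge0$ and $\kappa\ge1$ be integers, and let $T$ have ratio at most $\kappa$.*

1. *If $d\ge2$, then $m_T(k)\le2k+2^{d/2}\kappa+1$.*
2. *If $d\le1$ and $k\ge4\kappa+1$, then $m_T(k)\le2k+\kappa+1$.*
3. *Suppose a bound $m_T(k)\le2k+\beta\kappa+C$ holds for all such $T,k,\kappa$. Then $\beta\ge2^{d/2}$ if $d$ is even, and $\beta\ge(1-o(1))2^{d/2}$ as $d\to\infty$ through odd values.*

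## 4 Application to Learning from Incomplete Data

### 4.1 Translation-Invariant Models

Let $G=\mathbb Z_{p_1}\times\dots\times\mathbb Z_{p_\ell}$ act by cyclic shifts on arrays with $c$ channels. Then $n=c|G|$ and $\kappa=c$, and $d$ is the number of even side lengths.

**Corollary 4.1.** *Let $k$ be an integer.*

1. *If $d\ge2$ is even and $c(2^d-2^{d/2})\le2k<n-c2^{d/2}$, then $m_T(k)=2k+c2^{d/2}+1$.*
2. *If $d\le1$ and $8c+2\le2k<n-c2^d$, then $m_T(k)=2k+c+1$.*

For two-dimensional images with even sides, the threshold is therefore exactly $2k+2c+1$ whenever $c\le k<n/2-c$. It does not grow with the resolution, and it contradicts (1) as soon as $c\ge2$.

The upper bounds also cover nonabelian symmetries. Weighted undirected graphs without loops, under vertex relabelling, have $\kappa=1$ and $d=1$. Band-limited spherical signals under $SO(3)$ have $\kappa=1$ and $d=0$. In both cases $2k+2$ measurements suffice for integer $k\ge5$.

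### 4.2 Generative Models

A generative model can be trained from incomplete data by matching the law of its measurements to the observed law [2]. The next result shows that an invariant generator achieving an exact match has learned the true distribution. The generator need not be low-dimensional.

**Corollary 4.2.** *Let $\mu$ be an invariant Borel probability measure concentrated on a set of dimension at most $k$. Let $m$ satisfy the hypotheses of Theorem 3.1 or Theorem 3.2. For almost every $A$, the only invariant Borel probability measure $\nu$ with $A_\#\nu=A_\#\mu$ is $\mu$.*

## 5 Proof of Results

### 5.1 Proofs for Section 3

For the upper bounds we replace $G$ by $T(G)$, so that $G$ is a compact metric group. Lemmas 5.1–5.3 reduce identification to a rank inequality, and Lemmas 5.4–5.6 prove that inequality. The first lemma is the usual covering argument behind generic embeddings [4].

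**Lemma 5.1.** *If $\mathcal L\subset\mathrm{Gr}(r,n)$ has dimension at most $e<rm$, then for almost every $A\in\mathbb R^{m\times n}$ no member of $\mathcal L$ is contained in $\ker A$.*

*Proof.* We may assume that $\mathcal L$ has upper box dimension at most $e$ and that $\|A\|\le1$. If $A$ vanishes on a subspace within distance $\delta$ of $L_0$, then $\|A|_{L_0}\|=O(\delta)$. Such matrices have measure $O(\delta^{rm})$. Cover $\mathcal L$ by at most $\delta^{-e-o(1)}$ balls of radius $\delta$ and let $\delta\to0$. ∎

The next proof uses Guth's induction on scales [10], as in [8].

**Lemma 5.2.** *For $1\le i\le J$, let $\Phi_i(\theta,x)$ be a $C^1$ map defined near $(\theta^0,x_i^0)\in\mathbb R^a\times\mathbb R^n$. Suppose that the maps $\pi_i=\partial_\theta\Phi_i(\theta^0,x_i^0)$ are surjective and satisfy (4) with $p_i\in(0,1]$. For each $\eta>0$ there are neighbourhoods $U$ of $\theta^0$ and $U_i$ of $x_i^0$ such that, for any sets $X_i\subset U_i$ of dimension at most $k$, the set*
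$$E=\{\theta\in U:\text{ for each }i\text{ there is }x\in X_i\text{ with }\Phi_i(\theta,x)=0\}$$
*has dimension at most $D+k\sum_ip_i+\eta$.*

*Proof.* We use maximum norms. Fix an integer $R\ge2$. Choose a cube $U$ of side $\delta_0$ and balls $U_i$ so that $\|\partial_\theta\Phi_i-\pi_i\|\le1/R$ and $\|\partial_x\Phi_i\|\le C_0$ on $U\times U_i$. By taking countable unions, we may assume that each $X_i$ has upper box dimension at most $k$.

Subdivide $U$ repeatedly into cubes of side $\delta_\ell=\delta_0R^{-\ell}$, up to a final level $t$. Let $Y_i\subset X_i$ be a $(\delta_t/C_0)$-net with $|Y_i|\le\delta_t^{-k-o(1)}$. For a cube $I$, put
$$n_i(I)=\#\{x\in Y_i:|\Phi_i(\theta,x)|\le\delta_t\text{ for some }\theta\in I\}.$$
We claim that, for every cube $I$ of level $\ell<t$,
$$\sum_{I'\text{ child of }I}\ \prod_i n_i(I')^{p_i}\le C'R^D\prod_i n_i(I)^{p_i}, \tag{7}$$
where $C'$ does not depend on $R$, $t$ or $I$.

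For each $x$ counted by $n_i(I)$, choose $\theta_x\in I$ with $|\Phi_i(\theta_x,x)|\le\delta_t$. Suppose $x$ is also counted by $n_i(I')$, through a point $\theta'\in I'$. The mean value inequality gives
$$|\pi_i(\theta'-\theta_x)|\le2\delta_t+\delta_\ell/R\le3\delta_{\ell+1}.$$
Hence $|\pi_i(\theta-\theta_x)|\le C_1\delta_{\ell+1}$ for all $\theta\in I'$, where $C_1=3+\max_i\|\pi_i\|$.

Translate and rescale $I$ to $[0,R]^a$. Let $f_i$ be the sum, over the $x$ counted by $n_i(I)$, of the indicator of the union of unit lattice cubes within distance $C_1$ of $\pi_i\theta_x$. Then $f_i\circ\pi_i\ge n_i(I')$ on $I'$, and $\int f_i\le C_2n_i(I)$. Theorem 2.1 now gives (7).

Every level-$t$ cube that meets $E$ has $n_i\ge1$ for all $i$. Iterating (7), the number of such cubes is at most $(C'R^D)^t\prod_i|Y_i|^{p_i}$. The upper box dimension of $E$ is therefore at most $D+k\sum_ip_i+\log C'/\log R$. Take $R$ large. ∎

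We now describe how identification can fail. Let $\overline X\supset X$ be the union of the closures of the countably many bounded pieces of $X$. It is $\sigma$-compact and has dimension at most $k$.

A *witness* for $A\ne0$ is a point $v$ together with a measurable map $g\mapsto y_g$ such that
$$y_g\in\ker A\setminus\{0\},\qquad T_gv-y_g\in T_g\overline X\qquad\text{for almost every }g. \tag{8}$$
If $v\notin X$ and $AT_gv\in AT_gX$ for almost every $g$, then $v$ belongs to a witness. Indeed, the pairs $(g,y)$ satisfying (8) form a $\sigma$-compact set whose projection to $G$ has full measure. We obtain a Borel selection by taking the first compact piece with a nonempty fibre over $g$, and the lexicographically least point of that fibre.

Let $L\subset\ker A$ be the smallest subspace containing almost every $y_g$, and let $r=\dim L$, so that $1\le r<n$. Call the witness *signed* if $y_g=\lambda_gw$ almost everywhere, for a fixed $w$ and signs $\lambda_g\in\{\pm1\}$. To a signed witness we attach the maps
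$$\pi_g(u,u')=T_gu-\lambda_gu',\qquad (u,u')\in\mathbb R^n\oplus\mathbb R^n. \tag{9}$$
To any other witness we attach
$$\pi_g(u,M)=QT_gu-My_g,\qquad (u,M)\in\mathbb R^n\oplus\mathrm{Hom}(L,L^\perp), \tag{10}$$
where $Q$ is the orthogonal projection onto $L^\perp$. The witness is *regular* if there are a number $D$ and a bounded measurable function $\rho\ge0$ on $G$ such that
$$\dim\Gamma\le D+\mathbb E[\rho\dim\pi_g\Gamma]\ \text{ for all subspaces }\Gamma,\qquad D+k\,\mathbb E\rho<rm. \tag{11}$$

**Lemma 5.3.** *Almost every $A$ has no regular witness.*

*Proof.* **Finite configurations.** A *configuration* consists of $g_1,\dots,g_J\in G$, points $x_1,\dots,x_J\in\mathbb R^n$, and a parameter $\theta$ of one of two kinds.

- In the first kind, $\theta=(v,w)$ with $w\neq0$, and $T_{g_i}v-x_i=\lambda_iw$ for fixed signs $\lambda_i$. We put $L=\mathbb Rw$, $r=1$, and $\Phi_i(\theta,x)=T_{g_i}v-\lambda_iw-x$.
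- In the second kind, $\theta=(v,L)$ with $L\in\mathrm{Gr}(r,n)$, $1\le r<n$, and $y_i:=T_{g_i}v-x_i\in L$. Nearby parameters have the form $(v+u,\operatorname{graph}M)$ with $M:L\to L^\perp$. In this chart we put
$$\Phi_i(u,M,x)=\big(Q-M(I-Q)\big)\big(T_{g_i}(v+u)-x\big).$$

In both cases the relation between $\theta$ and $x_i$ reads $\Phi_i=0$. The derivative $\pi_i=\partial_\theta\Phi_i$ at the configuration is surjective and has the form (9) or (10). The configurations form a countable union of manifolds, indexed by the kind, $r$, $J$ and the signs.

Call a configuration *regular* if (4) holds for some $p_i\in(0,1]$ and some $D$ with $D+k\sum_ip_i<rm$. This is an open condition. Indeed, for fixed $p_i$ and $D$, the pairs $((\pi_i),\Gamma)$ violating (4) form a finite union of sets defined by upper bounds on ranks. These sets are closed, and Grassmannians are compact.

**A null set.** Let $\mathcal B\subset\mathbb R^{m\times n}\times G^{\mathbb N}$ consist of those $(A,(g_i))$ for which some initial segment $g_1,\dots,g_J$ extends to a regular configuration with $L\subset\ker A$ and $x_i\in T_{g_i}\overline X$. This set is $\sigma$-compact, hence Borel.

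Fix $(g_i)$. Around each regular configuration with these group elements, apply Lemma 5.2 with $X_i=U_i\cap T_{g_i}\overline X$ and small $\eta$. Countably many of the resulting neighbourhoods cover these configurations. The subspaces $L$ that occur therefore lie in countably many sets, each of dimension less than $rm$. By Lemma 5.1, the section of $\mathcal B$ over $(g_i)$ is null. By Fubini's theorem, the section of $\mathcal B$ over almost every $A$ is null.

**Sampling a witness.** It remains to show that the section over $A$ has full measure when $A$ has a regular witness. Draw the $g_i$ independently from Haar measure, and put $x_i=T_{g_i}v-y_{g_i}$. Fix $\eta>0$.

As a compact neighbourhood $\mathcal N$ shrinks to a point $\Gamma_0$ of a Grassmannian, $\min_{\Gamma\in\mathcal N}\dim\pi_g\Gamma$ increases to $\dim\pi_g\Gamma_0$. By (11) and monotone convergence, some such $\mathcal N$ satisfies
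$$\mathbb E\Big[\rho\min_{\Gamma\in\mathcal N}\dim\pi_g\Gamma\Big]>\dim\Gamma_0-D-\eta.$$
Finitely many of these neighbourhoods cover all the Grassmannians. By the strong law of large numbers, almost surely (4) holds for all large $J$, with $p_i=(\rho(g_i)+\eta)/J\in(0,1]$ and with $D+\eta$ in place of $D$. Moreover, $\sum_ip_i\to\mathbb E\rho+\eta$. If $\eta$ is small, the sampled configuration is therefore regular for large $J$. ∎

The vectors $y_g$ may be very unevenly distributed, so we first normalize them. The normalization is the Cauchy scatter matrix of Kent and Tyler [11], which is closely related to Forster's transform [12]. We include a proof.

**Lemma 5.4.** *Let $y$ be a random nonzero vector in $\mathbb R^j$. Suppose that $\Pr(y\in H)<(\dim H+1)/(j+1)$ for every proper subspace $H$. Then there is a positive definite $S$ such that $z=S^{1/2}y$ and $\omega=(1+|z|^2)^{-1}$ satisfy*
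$$(j+1)\,\mathrm E[\omega zz^{\top}]=I,\qquad (j+1)\,\mathrm E\,\omega=1. \tag{12}$$

*Proof.* On positive definite matrices, consider
$$F(S)=(j+1)\,\mathrm E\log\frac{1+y^\top Sy}{1+|y|^2}-\log\det S.$$
At a minimizer, the vanishing of the gradient gives the first identity in (12). Taking its trace gives the second. It suffices to show that $F\to\infty$ along every sequence that leaves all compact sets.

Along such a sequence, let $a_1\ge\dots\ge a_j$ be the logarithms of the eigenvalues, so that $\|a\|_\infty\to\infty$. Pass to a subsequence along which $a/\|a\|_\infty\to\bar a\neq0$ and the eigenbases converge to $e_1,\dots,e_j$. Let $i(y)$ be the first index with $\langle y,e_i\rangle\ne0$. The logarithm inside the expectation is at least $-\|a\|_\infty$, so Fatou's lemma gives
$$\liminf \frac{F(S)}{\|a\|_\infty}\ge(j+1)\,\mathrm E\,\bar a^+_{i(y)}-\sum_i\bar a_i.$$
The hypothesis implies $\Pr(i(y)\le l)>l/(j+1)$ for $1\le l\le j$. Summation by parts then gives $(j+1)\mathrm E\,\bar a^+_{i(y)}\ge\sum_i\bar a_i^+$, with strict inequality if $\bar a_1>0$. If $\bar a_1\le0$, then $-\sum_i\bar a_i>0$. In either case the lower limit is positive. ∎

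The next lemma is the main estimate. It is similar in spirit to spectral lower bounds on matrix rigidity [13].

**Lemma 5.5.** *Let $Q$ be an orthogonal projection of $\mathbb R^n$ whose kernel has dimension $q$. Let $y:G\to\mathbb R^r\setminus\{0\}$ be measurable and not almost surely contained in a proper subspace. Define $\pi_g(u,M)=QT_gu-My_g$ on $\mathbb R^n\oplus\mathrm{Hom}(\mathbb R^r,\operatorname{range}Q)$. There is a bounded $\rho\ge0$ with $\mathbb E\rho=r+1$ such that every subspace $\Gamma$ of dimension $N$ satisfies*
$$\mathbb E[\rho\dim\pi_g\Gamma]\ge N-q-\sqrt{\kappa rN}.$$

*Proof.* **Choice of weights.** Choose a subspace $H\subset\mathbb R^r$ maximizing $\mathbb P(y_g\in H)/(\dim H+1)$. A maximizer exists by upper semicontinuity, and we take one of least dimension $j$. Put $\sigma=\mathbb P(y_g\in H)$. Then $j\ge1$ and
$$\sigma\ge\frac{j+1}{r+1}. \tag{13}$$
Let $\mathbb E'$ denote expectation conditional on $y_g\in H$. By the minimality of $j$, Lemma 5.4 applies to this conditional law. Let $S$, $z$ and $\omega$ be as in that lemma.

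The support of the law of $y_g$ spans $\mathbb R^r$. Taking small balls around suitable points of the support, we obtain sets $F_1,\dots,F_{r-j}\subset G$ of positive measure such that $y_{g_1},\dots,y_{g_{r-j}}$ is a basis modulo $H$ whenever $g_l\in F_l$ for all $l$. Define
$$\rho=\frac{j+1}{\sigma}\mathbf 1_{\{y_g\in H\}}+\sum_{l=1}^{r-j}\frac{\mathbf 1_{F_l}}{\mathbb P(F_l)}.$$

Let $\Gamma'$ be the image of $\Gamma$ under $(u,M)\mapsto(u,M|_HS^{-1/2})$, and let $N'=\dim\Gamma'$. For $g_l\in F_l$, the map $(\pi_{g_l})_l$ is injective on the kernel of $\Gamma\to\Gamma'$. The second part of $\rho$ therefore contributes at least $N-N'$. Since $N'\le N$, it remains to prove
$$(j+1)\,\mathbb E'\dim\pi_g\Gamma\ge N'-q-\sqrt{\kappa rN'}. \tag{14}$$

**From ranks to traces.** Let $(u_a,M_a)_{a\le N'}$ be an orthonormal basis of $\Gamma'$ for the squared norm $|u|^2+\|M\|_F^2$. The map $(u,M)\mapsto\sqrt\omega\,(QT_gu-Mz)$ is a contraction, and the rank of a contraction is at least its squared Frobenius norm. Thus, when $y_g\in H$,
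$$\dim\pi_g\Gamma\ge\omega\sum_a|QT_gu_a-M_az|^2.$$
Since $\sum_au_au_a^\top\preceq I$, we have $\sum_a|QT_gu_a|^2\ge\sum_a|u_a|^2-q$. Expanding the square and using (12) gives
$$(j+1)\,\mathbb E'\dim\pi_g\Gamma\ge N'-q-2\sum_{b=1}^j\langle O_b,Z_b\rangle_F,$$
where, in an orthonormal basis $(e_b)$ of $H$,
$$O_b=(j+1)\,\mathbb E'[\omega z_bT_g],\qquad Z_b=\sum_a(M_ae_b)u_a^\top.$$

**The cross term.** We have $\omega^2|z|^2=\omega(1-\omega)$. By (2), Jensen's inequality, (12) and (13),
$$\sum_b\|O_b\|_F^2\le\frac{\kappa(j+1)^2}{\sigma}\,\mathbb E'[\omega(1-\omega)]\le\frac{\kappa j}{\sigma}\le\kappa r.$$
The matrices $Z_b$ together form the off-diagonal block of the orthogonal projection $\Pi$ onto $\Gamma'$. Its diagonal block $\Pi_{11}=\sum_au_au_a^\top$ has rank at most $N'$. From $\Pi^2=\Pi$ we get
$$\sum_b\|Z_b\|_F^2=\operatorname{tr}(\Pi_{11}-\Pi_{11}^2)\le N'/4.$$
The Cauchy–Schwarz inequality now proves (14). ∎

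For signed witnesses there is a second estimate, in which only sign characters contribute. Its proof extends, for unitary representations, the fact that the average fixed space in a nontrivial irreducible representation has at most half the dimension; see [14].

**Lemma 5.6.** *For measurable $\lambda:G\to\{\pm1\}$, the maps (9) satisfy $\dim\Gamma\le\gamma+2\,\mathbb E\dim\pi_g\Gamma$ for every subspace $\Gamma$.*

*Proof.* **Reduction to irreducibles.** Formula (9) makes sense in any orthogonal or unitary representation $V$. For $\Gamma\subset V\oplus V$, put
$$\delta(\Gamma)=\dim\Gamma-2\,\mathbb E\dim\pi_g\Gamma=2\,\mathbb E\dim(\Gamma\cap\ker\pi_g)-\dim\Gamma,$$
and let $\delta(V)=\sup_\Gamma\delta(\Gamma)$.

If $V=V_1\oplus V_2$, let $\Gamma_1=\Gamma\cap(V_1\oplus V_1)$ and let $\Gamma_2$ be the projection of $\Gamma$ to $V_2\oplus V_2$. Then $\dim\Gamma=\dim\Gamma_1+\dim\Gamma_2$ and $\dim\pi_g\Gamma\ge\dim\pi_g\Gamma_1+\dim\pi_g\Gamma_2$. Hence $\delta(V)\le\delta(V_1)+\delta(V_2)$. Complexification does not decrease $\delta$.

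Split $\mathbb R^n$ into real irreducibles, then complexify and split those that are not absolutely irreducible. Each resulting $V$ is either real and absolutely irreducible, or complex irreducible and not of real type. We will show that $\delta(V)\le|\mathbb E[\lambda\chi]|$ if $V$ is a sign character $\chi$, and that $\delta(V)=0$ otherwise. This proves the lemma, because (3) gives $\sum_\chi c_\chi|\mathbb E[\lambda\chi]|\le\gamma$.

**Reduction to isometries.** The form $|u|^2-|u'|^2$ vanishes on each $\ker\pi_g$. Let $\Gamma_0$ be the radical of its restriction to $\Gamma$. The image of $\Gamma\cap\ker\pi_g$ in the nondegenerate space $\Gamma/\Gamma_0$ is totally isotropic, so it has at most half the dimension. It follows that $\delta(\Gamma)\le\delta(\Gamma_0)$.

The space $\Gamma_0$ is the graph of an isometry $B:U\to V$ defined on a subspace $U\subset V$. Write $N=\dim U$, $s=\dim V$, and
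$$e(g)=\dim\{u\in U:T_gu=\lambda_gBu\},$$
so that $\delta(\Gamma_0)=2\,\mathbb Ee-N$.

**Second moments.** Let $C_g=B^*T_g|_U$ and $H_g=(C_g+C_g^*)/2$. Since $C_g$ is a contraction, $C_gu=\lambda_gu$ implies $C_g^*u=\lambda_gu$. Thus $H_g$ has the eigenvalue $\lambda_g$ with multiplicity at least $e(g)$. Schur orthogonality gives
$$\mathbb E\|C_g\|_F^2=\frac{N^2}s,\qquad \mathbb E|\operatorname{tr}C_g|^2=\frac Ns,\qquad |\mathbb E\operatorname{tr}C_g^2|\le\frac Ns.$$
To check the last bound, note that $\mathbb E[T_g\otimes T_g]$ vanishes unless $V$ is self-dual. In that case it projects onto $\operatorname{vec}(J)/\sqrt s$, where $J$ is unitary and symmetric or antisymmetric. Regard $Y=B^*$ as a map $V\to V$. The expectation is then $\pm\operatorname{tr}(J^*YJY^\top)/s$, whose modulus is at most $\|Y\|_F^2/s=N/s$.

Consequently $\mathbb Ee\le\mathbb E\operatorname{tr}H_g^2\le N(N+1)/(2s)$, and the bound improves to $N^2/(2s)$ if $V$ is not self-dual. This gives $\mathbb Ee\le N/2$ unless $V$ is self-dual and $N=s$. We treat that case according to $s$.

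*Case $s=1$.* Here $V$ is a sign character $\chi$ and $B=\pm1$, so $2\,\mathbb Ee-1=B\,\mathbb E[\lambda\chi]$.

*Case $s=2$.* If $e\le1$ everywhere, we are done. Otherwise $B=\pm T_{g_0}$ for some $g_0$, and after translating $g$ and adjusting the signs we may assume $B=I$. Then $e=2$ only on the subgroup $G_0=\{g:T_g=\pm I\}$. The image of $G$ is an irreducible subgroup of $O(2)$ or $SU(2)$, so it contains some $T_{g_1}\ne\pm I$ of determinant one. This matrix has no eigenvalue $\pm1$, so $e=0$ on $g_1G_0$. Therefore $\mathbb Ee\le1$.

*Case $s=3$.* A self-dual irreducible representation of odd dimension has real type, so $V$ is real. The representation $R_g=\det(T_g)T_g\in SO(3)$ is also absolutely irreducible. Put $C'_g=\det(B)B^\top R_g$, a rotation equal to $\pm C_g$, and let $\tau=\operatorname{tr}C_g'$. Then $\mathbb E\tau=0$, $\mathbb E\tau^2=1$, and
$$e\le1+\mathbf 1_{\{\tau=-1\}}+2\cdot\mathbf 1_{\{\tau=3\}}.$$
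If $\tau$ never equals $3$, we use $\mathbb P(\tau=-1)\le\mathbb E(\tau-1)^2/4=1/2$. Otherwise $C'_g$ is Haar distributed on a closed irreducible subgroup of $SO(3)$. This subgroup is $A_4$, $S_4$, $A_5$ or $SO(3)$. The corresponding values of $\mathbb P(\tau=-1)+2\,\mathbb P(\tau=3)$ are $5/12$, $11/24$, $17/60$ and $0$. In every case $\mathbb Ee\le3/2$.

*Case $s\ge4$.* We have $e(g)\le\frac49\operatorname{tr}\big[(\lambda_gH_g+\tfrac12I)^2\big]$. Hence
$$\mathbb Ee\le\frac49\Big(\frac{s+1}2+1+\frac s4\Big)=\frac{s+2}3\le\frac s2.\qquad∎$$

We can now prove the main results.

**Proof of Theorems 3.1 and 3.2.** Each set of hypotheses implies (6), together with
$$m>2k+1\qquad\text{and}\qquad m>2k+\min\{\gamma,\sqrt{\kappa m}\}.$$
We show that these three conditions make every witness regular.

First we put Lemma 5.5 in the form (11). The function $\varphi(N)=N-q-\sqrt{\kappa rN}$ is convex. Suppose that
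$$\varphi(rm)>(r+1)k. \tag{15}$$
Then $m>\kappa$, so $\alpha=\varphi'(rm)=1-\frac12\sqrt{\kappa/m}$ is positive. The tangent bound $\varphi(N)\ge\varphi(rm)+\alpha(N-rm)$ and Lemma 5.5 give
$$\dim\Gamma\le rm-\frac{\varphi(rm)}\alpha+\mathbb E\Big[\frac\rho\alpha\dim\pi_g\Gamma\Big].$$
By (15), this is (11) with weight $\rho/\alpha$ and $D=rm-\varphi(rm)/\alpha$. There are now three cases.

*The witness has $r\ge2$.* We apply Lemma 5.5 with $q=r$. Condition (15) reads $m>(1+1/r)k+1+\sqrt{\kappa m}$, which follows from (6).

*The witness is signed.* If $m>2k+\sqrt{\kappa m}$, then (15) holds with $r=1$ and $q=0$. If $m>2k+\gamma$, then Lemma 5.6 gives (11) with $\rho=2$ and $D=\gamma$.

*The witness has $r=1$ and is not signed.* Write $y_g=\lambda_gw$, where $|\lambda_g|$ is not almost surely constant. Choose sets $F_1,F_2$ of positive measure on which $|\lambda_g|$ takes disjoint sets of values. For $g_i\in F_i$, the map
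$$(u,u')\mapsto(T_{g_1}u-\lambda_{g_1}u',\ T_{g_2}u-\lambda_{g_2}u')$$
is a bijection of $\mathbb R^{2n}$, since a vector in its kernel satisfies $|\lambda_{g_1}||u'|=|u|=|\lambda_{g_2}||u'|$. After composing with $Q\oplus Q$, the kernel has dimension two and contains $(0,w)$. On $\mathbb R^n\oplus L^\perp$ the kernel therefore has dimension one. Identifying $M$ with $u'=Mw$, we obtain
$$\dim\Gamma\le1+\dim\pi_{g_1}\Gamma+\dim\pi_{g_2}\Gamma.$$
Averaging over $F_1\times F_2$ gives (11) with $D=1$ and $\mathbb E\rho=2$, because $m>2k+1$.

By Lemma 5.3, almost every $A$ has no witness. For such $A$,
$$AT_gv\in AT_gX\text{ for almost every }g\quad\Longrightarrow\quad v\in X. \tag{16}$$
In particular, $\widehat X_A=X$. ∎

**Proof of Theorem 3.3.** Define $B:W\to W$ to be multiplication by $b_i$ on the $i$th line and a reflection on each plane. Let $f=\sum_ib_i\chi_i$, and choose $\lambda_g\in\{\pm1\}$ with $\lambda_gf(g)=|f(g)|$.

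On each plane $T_gB$ is a reflection, so $T_gB-\lambda_gI$ has rank one there. The same map is nonzero on exactly $(N-|f(g)|)/2$ of the lines. Its rank on $W$ is therefore at most $k$.

Fix $w_0\in W^\perp\setminus\{0\}$ and set
$$X=\bigcup_{g,g'\in G}T_{g'}\big((T_gB-\lambda_gI)W-\lambda_gw_0\big).$$
This is an invariant finite union of affine subspaces of dimension at most $k$. It is disjoint from $W$, because each of its points has a nonzero component in $W^\perp$.

Let $m\le2k+\gamma_0=\dim W$. Almost every $A$ maps $W$ onto $\mathbb R^m$, so there is $w\in W$ with $A(w+w_0)=0$. Put $v=Bw$ and $x_g=(T_gB-\lambda_gI)w-\lambda_gw_0\in X$. Then
$$T_gv-x_g=\lambda_g(w+w_0)\in\ker A.$$
The orbit of $v$ lies in $W$, so it avoids $X$, and its image lies in $AX$. ∎

**Proof of Corollary 3.4.** The upper bound is Theorem 3.1. For the lower bound, index the characters of $\mathbb Z_2^{2j}$ by $(a,a')\in\mathbb F_2^j\times\mathbb F_2^j$ and give them the signs $(-1)^{a\cdot a'}$. Summing first over $a$ gives
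$$\sum_{a,a'}(-1)^{a\cdot a'}(-1)^{a\cdot x+a'\cdot x'}=2^j(-1)^{x\cdot x'}. \tag{17}$$

Let $k_j=\kappa(4^j-2^j)/2$, and choose $j\ge0$ with $k_j\le k<k_{j+1}$. Take $\kappa$ copies of the regular representation of $\mathbb Z_2^{2j}\times\mathbb Z_p$, where $p$ is odd and large. This representation has ratio $\kappa$. It splits into $\kappa4^j$ lines and $\kappa4^j(p-1)/2$ rotation planes.

Apply Theorem 3.3 to all the lines, with the signs in (17), and to $k-k_j$ planes. Then $\gamma_0=\kappa2^j$, so $M(k,\kappa)\ge2k+\kappa2^j+1$. Finally, $\Delta$ is strictly increasing in $k$ and $\Delta(k_j,\kappa)=\kappa2^j$. Hence $\kappa2^j>\Delta/2$ in general, and $\kappa2^j=\Delta$ when $k=k_j$. ∎

**Proof of Corollary 3.5.** For (1), take $m=2k+\lfloor2^{d/2}\kappa\rfloor+1$. Then $m>2k+\max\{\gamma,1\}$ and $m\ge2k+2\kappa+1$. Since $\sqrt{\kappa m}\le\kappa+m/4$,
$$m-\sqrt{\kappa m}\ge\tfrac32k+\tfrac\kappa2+\tfrac34>\tfrac32k+1,$$
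and Theorem 3.2 applies.

For (2), take $m=2k+\kappa+1$ and recall that $\gamma\le\kappa$. After squaring, (6) becomes $k^2>4\kappa(k+1)$, which holds when $k\ge4\kappa+1$.

For (3), the sign characters give a surjection $G\to\mathbb Z_2^d$. Let $\lambda:\mathbb Z_2^d\to\{\pm1\}$, and put $a_\chi=\sum_x\lambda(x)\chi(x)\in\mathbb Z$ and $a_*=\max_\chi|a_\chi|$. For a positive integer $t$, take $\kappa=ta_*+1$ copies of the regular representation of $\mathbb Z_2^d$. In Theorem 3.3 use $t|a_\chi|$ lines of character $\chi$, each with the sign of $a_\chi$. Fourier inversion gives $\sum_ib_i\chi_i=t2^d\lambda$, so $\gamma_0=t2^d$. Letting $t\to\infty$ yields $\beta\ge2^d/a_*$.

For even $d$, (17) provides a function with $a_*=2^{d/2}$. For general $d$, Schmidt [15] proved that $\min_\lambda a_*=(1+o(1))2^{d/2}$ as $d\to\infty$. ∎

### 5.2 Proofs for Section 4

**Proof of Corollary 4.1.** The upper bounds follow from Corollary 3.5. The action splits into $c2^d$ lines and $(n-c2^d)/2$ rotation planes.

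For (1), apply Theorem 3.3 to all the lines, with the signs in (17), and to $k-c(2^d-2^{d/2})/2$ planes. This gives $\gamma_0=c2^{d/2}$. For (2), use the $c$ trivial lines with positive signs and $k$ planes, which gives $\gamma_0=c$. In both cases the upper limit on $k$ ensures that enough planes exist and that $W\ne\mathbb R^n$. ∎

**Proof of Corollary 4.2.** Choose a $\sigma$-compact $X$ of dimension at most $k$ with $\mu(X)=1$. The lines spanned by nonzero differences of points of $X$ form a set of dimension at most $2k<m$. By Lemma 5.1, almost every $A$ is injective on $X$. Fix such an $A$ that also satisfies (16).

If $\nu$ is invariant and $A_\#\nu=A_\#\mu$, then $(AT_g)_\#\nu=(AT_g)_\#\mu$ for every $g$. Hence $\nu\{v:AT_gv\in AT_gX\}=1$ for every $g$. The set of such pairs $(g,v)$ is $\sigma$-compact, so Fubini's theorem and (16) give $\nu(X)=1$. The inverse of $A|_X$ is Borel, and applying it to $A_\#\nu=A_\#\mu$ gives $\nu=\mu$. ∎

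## 6 Numerical Examples

### 6.1 A Small Counterexample

Consider two-channel signals on a $2\times6$ grid, so that $n=24$ and $\kappa=2$. Let $W_{00},W_{10},W_{01},W_{11}$ be the four two-dimensional spaces of signals that are constant or alternating along each axis. Let $B$ equal $-I$ on $W_{11}$ and $I$ on the other three.

For every shift, $T_gB$ has one sign on three of these spaces and the opposite sign on the fourth. Theorem 3.3 therefore gives an invariant union of affine planes that almost every $8\times24$ operator fails to identify. Here $k=2$, and $m=8$ satisfies the conjectured condition $m>7$.

### 6.2 Comparison of Thresholds

The table lists the least $m$ given by each formula. The last column follows from Corollary 4.1.

| Action | $k$ | Best cyclic subgroup [5] | Conjectured in [5] | Exact threshold |
|---|---|---|---|---|
| $256\times256$ shifts, 1 channel | 100 | 458 | 203 | **203** |
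| $256\times256$ shifts, 3 channels | 100 | 970 | 205 | **207** |
| $256\times256$ shifts, 100 channels | 100 | 25802 | 302 | **401** |
| $\mathbb Z_2^{10}\times\mathbb Z_3$ shifts, 1 channel | 496 | 1506 | 995 | **1025** |

## 7 Conclusion

The bound conjectured in [5] does not hold for all compact groups. For $k\ge2$ and $\kappa\ge1$, its correct replacement is $m>2k+\sqrt{\kappa m}$, which is exact for infinitely many $k$ at each integer $\kappa$. Sign characters account for the growth of the excess over $2k$. Keeping track of them gives exact thresholds for shift-invariant image models.

Some finer questions remain. Between the values of $k$ singled out in Corollary 3.4, we determine the worst-case excess only up to a factor of two. For odd $d\ge3$, we determine the best coefficient of $\kappa$ only asymptotically. For $d\le1$, Corollary 3.5 does not cover $k\le4\kappa$. Our results also concern exact identification by generic operators, and do not address structured operators or finite samples.

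## References

1. S. Gleichman and Y. C. Eldar. Blind compressed sensing. *IEEE Trans. Inform. Theory* 57, 2011.
2. A. Bora, E. Price and A. G. Dimakis. AmbientGAN: Generative models from lossy measurements. *ICLR*, 2018.
3. D. Chen, J. Tachella and M. Davies. Equivariant imaging: Learning beyond the range space. *ICCV*, 2021.
4. T. Sauer, J. A. Yorke and M. Casdagli. Embedology. *J. Stat. Phys.* 65, 1991.
5. J. Tachella, D. Chen and M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *J. Mach. Learn. Res.* 24(39), 2023. Statement numbers refer to arXiv:2203.12513.
6. J. Tachella and M. Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.
7. J. Bennett, A. Carbery, M. Christ and T. Tao. The Brascamp–Lieb inequalities: Finiteness, structure and extremals. *Geom. Funct. Anal.* 17, 2008.
8. D. Maldague. Regularized Brascamp–Lieb inequalities and an application. *Q. J. Math.* 73, 2022. arXiv:1904.06450.
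9. O. S. Rothaus. On "bent" functions. *J. Combin. Theory Ser. A* 20, 1976.
10. L. Guth. A short proof of the multilinear Kakeya inequality. *Math. Proc. Cambridge Philos. Soc.* 158, 2015.
11. J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* 19, 1991.
12. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.
13. R. de Wolf. Lower bounds on matrix rigidity via a quantum argument. *ICALP*, 2006.
14. R. M. Guralnick and A. Maróti. Average dimension of fixed point spaces with applications. *Adv. Math.* 226, 2011.
15. K.-U. Schmidt. Asymptotically optimal Boolean functions. *J. Combin. Theory Ser. A* 164, 2019.
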